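# ERROR BOUNDS FOR THE $L_2$-$L_{1/2}$ MINIMIZATION: AN EXPONENTIAL WORST CASE AND APPLICATION TO A GRADIENT BASED METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Sun and Li characterized the stationary points of the $L_2$-$L_{1/2}$ problem in $\mathbb R^n$ by a nonsmooth equation $h(x)=0$. We ask for which $\nu$ the error bound $\|x-x^*\|^\nu\le C\|h(x)\|$ holds near a stationary point $x^*$. It always holds with $\nu=3^n$. For every $n=2N+1\ge3$ we construct an instance with a saddle point at which the least valid exponent is exactly $3\cdot2^N-1$. The worst-case Kurdyka–Łojasiewicz (KL) exponent in dimension $n$ is correspondingly $1-2^{-\Theta(n)}$. In contrast, if the Hessian on the support of $x^*$ is positive semidefinite, then $\nu=3$ and the KL exponent $3/4$ are valid, and neither can be improved uniformly in $n$. On the constructed instances, suitably scaled and started, the method of Wu, Sun and Li converges at the exact rate $k^{-1/(3\cdot2^N-2)}$.

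**Key words:** *compressive sensing, $L_2$-$L_{1/2}$ minimization, error bound, Kurdyka–Łojasiewicz exponent, gradient based method*

**Mathematics Subject Classification:** *90C26, 90C31, 65K05, 32S05*

## 1 Introduction

Compressive sensing seeks a sparse vector $x\in\mathbb R^n$ that explains measurements $b\approx Ax$, where $A\in\mathbb R^{m\times n}$. A widely used nonconvex model for this task [3, 13] is

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq L(x)+\rho\sum_{i=1}^n|x_i|^{1/2},\qquad L(x)\triangleq\tfrac12\|Ax-b\|^2,\quad\rho>0.\tag{1.1}$$

Wu, Sun and Li [12] wrote its first order condition as $h(x)=0$, where

$$h_i(x)=\operatorname{mid}\bigl\{2|x_i|^{1/2}\nabla_iL(x)-\rho,\ \ x_i,\ \ 2|x_i|^{1/2}\nabla_iL(x)+\rho\bigr\}\tag{1.2}$$

and mid denotes the median. The zeros of $h$ are called stationary points. Their method moves along $-h$ and uses $h$ as its stopping criterion, and they proved that its limit points are stationary.

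How close to a stationary point is a point with small residual? We study the *error bound*

$$\|x-x^*\|^\nu\le C\|h(x)\|\qquad\text{for all }x\text{ near }x^*,\tag{1.3}$$

together with the *KL inequality*

$$(f(x)-f(x^*))^\theta\le C\operatorname{dist}(0,\partial f(x))\qquad\text{for all }x\text{ near }x^*\text{ with }f(x)>f(x^*).\tag{1.4}$$

Here $x^*$ is stationary, $\partial f$ is the limiting subdifferential, and $C$ may depend on the data and on $x^*$. Let $\nu(x^*)$ and $\theta(x^*)$ be the infima of the valid exponents $\nu\ge1$ and $\theta\ge0$. The exponent $\theta$ governs the standard rate estimates for descent methods [1].

For least squares with the $L_1$, SCAD or MCP penalty, Li and Pong [8] showed that $\theta=1/2$ is always valid. For (1.1), this value is known at nondegenerate points. Zeng, Lin, Wang and Xu [14] proved eventual linear convergence of half thresholding under conditions that make the Hessian on the support positive definite. Hu, Li, Meng and Yang [6] proved that this Hessian is positive definite at every nonzero local minimizer, and remarked that the KL exponent of the objective was unknown. Li, Meng and Yang [9] obtained the exponent $1/2$ and its modulus in the nondegenerate case.

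At degenerate points one can appeal to general theory, since the substitution $|x_i|=u_i^2$ makes $f$ a quartic polynomial on each orthant. The theorem of D'Acunto and Kurdyka [4] then gives $\theta\le1-1/(4\cdot9^{n-1})$. That of Gwoździewicz [5] gives $1-1/(3^n+1)$, but only at an isolated zero of $f-f(x^*)$. For general polynomials, chains of repeated powers show that exponential dependence on $n$ is unavoidable; see Kollár [7]. These examples do not apply to (1.1), where the variables interact only through a convex quadratic. We know of no earlier lower bound for (1.1) that grows with the dimension.

In this paper we show that (1.1) is nevertheless exponentially degenerate in the worst case. Our results are as follows.

- Every stationary point satisfies $\nu(x^*)\le3^n$ and $\theta(x^*)\le1-1/(3^n+1)$.
- For $m=n=2N+1\ge3$, an explicit instance has a saddle point with $\nu(x^*)=3\cdot2^N-1$ and $\theta(x^*)=1-1/(3\cdot2^N)$. This is the main result.
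- If the Hessian on the support is positive semidefinite, then $\nu(x^*)\le3$ and $\theta(x^*)\le3/4$. These are the best constants independent of $n$.

The construction carries out repeated squaring inside (1.1) by means of Heron's formula for the area of a triangle, a device specific to the power $1/2$.

Section 2 collects the local tools. Section 3 proves the three results. Section 4 treats underdetermined matrices and exhibits slowly converging sequences of the method in [12].

## 2 Preliminaries

Near the origin $h(x)=x$, and (1.4) holds with $\theta=0$. We therefore fix a stationary point $x^*\neq0$ with support $S$. Regarding $\mathbb R^S$ as a coordinate subspace, put

$$g(z)\triangleq f(x^*+z)-f(x^*)\quad(z\in\mathbb R^S),\qquad H\triangleq\nabla^2g(0).$$

The function $g$ is real analytic near $0$, and $H$ is the *Hessian on the support*. We shall use the Bochnak–Łojasiewicz inequality [2]: every real analytic $g$ with $g(0)=0$ satisfies

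$$|g(z)|\le2\|z\|\,\|\nabla g(z)\|\qquad\text{for all }z\text{ near }0.\tag{2.1}$$

**Proposition 2.1.** *(i) Near $x^*$ we have $h_i(x)=x_i$ for $i\notin S$, and $h_i(x)=2|x_i|^{1/2}\nabla_iL(x)+\rho\operatorname{sign}(x_i^*)$ for $i\in S$. In particular, $\nabla g(0)=0$.*

*(ii) The bound (1.3) holds if and only if $\|z\|^\nu\le C\|\nabla g(z)\|$ near $0$. The bound (1.4) holds if and only if $g(z)^\theta\le C\|\nabla g(z)\|$ for all small $z$ with $g(z)>0$.*

*(iii) If (1.3) holds with exponent $\nu$, then (1.4) holds with $\theta=\nu/(\nu+1)$.*

*Proof.* (i) At $x^*$, the three numbers in (1.2), in increasing order, are $-\rho,0,\rho$ if $x_i^*=0$. They are $-2\rho,0,x_i^*$ if $x_i^*>0$, and $x_i^*,0,2\rho$ if $x_i^*<0$. In each case they are distinct, so their order persists near $x^*$.

(ii) By (i), $\|h(x^*+z)\|$ and $\|\nabla g(z)\|$ are comparable for small $z\in\mathbb R^S$. For general $x$ near $x^*$ we have $\|x_{S^c}\|\le\|h(x)\|$, and hence $\|h(x_S,0)\|\le C\|h(x)\|$, because $h$ is locally Lipschitz. This gives the first equivalence.

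If $x$ is near $x^*$ and $x_i\ne0$ for some $i\notin S$, then

$$\operatorname{dist}(0,\partial f(x))\ge\frac{\rho}{2|x_i|^{1/2}}-|\nabla_iL(x)|\ge1.$$

Otherwise this distance equals $\|\nabla g(x-x^*)\|$. This gives the second equivalence.

(iii) By (2.1) and (ii), $|g(z)|\le C\|\nabla g(z)\|^{1+1/\nu}$. $\square$

The next lemma allows us to use unequal weights in examples.

**Lemma 2.2.** *Let $F(\xi)=\frac12\xi^TQ\xi-c^T\xi+\sum_i\omega_i\sqrt{\xi_i}$ on the positive orthant, with $Q\succ0$ and all $\omega_i>0$. Under the scaling $x_i=\omega_i^2\xi_i$, the function $F$ equals, up to an additive constant, an objective (1.1) with $\rho=1$ and $A$ invertible. Its critical points become stationary points.*

*Proof.* Take $A=Q^{1/2}\operatorname{diag}(\omega_i^{-2})$ and $b=Q^{-1/2}c$. At a positive critical point the three numbers in (1.2) are $-2,x_i,0$, whose median is zero. $\square$

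We also recall the classical Lyapunov–Schmidt reduction. Let $E=\ker H$, and let $\Pi$ be the orthogonal projector onto $E$. The implicit function theorem gives an analytic map $\psi$ from a neighborhood of $0$ in $E$ to $E^\perp$ such that $\psi(v)=O(\|v\|^2)$ and $\nabla g(v+\psi(v))\in E$. The *reduced function* $\tilde g(v)=g(v+\psi(v))$ satisfies $\nabla\tilde g(v)=\nabla g(v+\psi(v))$. For small $z$ and $v=\Pi z$,

$$z-v-\psi(v)=O(\|\nabla g(z)\|),\tag{2.2}$$

$$g(z)=\tilde g(v)+O(\|\nabla g(z)\|^2),\tag{2.3}$$

$$\Pi\nabla g(z)=\nabla\tilde g(v)+O(\|z\|\,\|\nabla g(z)\|).\tag{2.4}$$

Indeed, (2.2) holds because $H$ is invertible on $E^\perp$. The other two estimates follow by expansion about $v+\psi(v)$, using $z-v-\psi(v)\in E^\perp$ and $\Pi H=0$.

**Lemma 2.3.** *Suppose that $\dim E=1$. Suppose also that an analytic arc $z(t)$ with $z(0)=0$ and $z'(0)\ne0$ satisfies*

$$g(z(t))=ct^\ell+o(t^\ell),\qquad\|\nabla g(z(t))\|^2=o(t^\ell),$$

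*where $c>0$ and $\ell\ge3$. Then $e=z'(0)/\|z'(0)\|$ spans $E$, and $\tilde g(\tau e)=c'\tau^\ell+O(\tau^{\ell+1})$ with $c'>0$. Moreover, $\nu(x^*)=\ell-1$ and $\theta(x^*)=1-1/\ell$, and both infima are attained.*

*Proof.* Since $\nabla g(z(t))=o(t)$, we have $He=0$. The expansion of $\tilde g$ follows from (2.3) and analyticity.

Let $z$ be small and write $\Pi z=\tau e$. By (2.4), $|\tau|^{\ell-1}\le C\|\nabla g(z)\|$. By (2.2), $\|z\|\le C(|\tau|+\|\nabla g(z)\|)$. Proposition 2.1 now shows that the exponents $\ell-1$ and $1-1/\ell$ are valid. The points $\tau e+\psi(\tau e)$ with $\tau\downarrow0$ exclude all smaller exponents. $\square$

## 3 Error Bounds and Their Sharpness

We begin with an upper bound. Bounding the exponent by the multiplicity of an isolated complex zero is classical. What has to be checked is that the zero is isolated even when the columns of $A$ are dependent.

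**Theorem 3.1.** *At every stationary point with $s$ nonzero entries, (1.3) holds with*

$$\nu=\min\Bigl\{3^s,\ \sum_{j\ge0}2^j\binom sj\binom mj\Bigr\},$$

*and (1.4) holds with $\theta=\nu/(\nu+1)$.*

*Proof.* Assume $s\ge1$. For $i\in S$, let $B_i$ be the $i$th column of $A$ multiplied by $\operatorname{sign}(x_i^*)$. For $u\in\mathbb C^S$ define

$$r(u)=\sum_{i\in S}B_iu_i^2-b,\qquad P_i(u)=2u_iB_i^Tr(u)+\rho.$$

If $x\in\mathbb R^S$ is near $x^*$ and $u_i=|x_i|^{1/2}$, then $h_i(x)=\pm P_i(u)$. Let $V\subset\mathbb C^S$ be the common zero set of the $P_i$.

We claim that $r$ is bounded on $V$. Otherwise there is a sequence in $V$ along which $\|r\|\to\infty$ and $r/\|r\|\to a$. If $B_i^Ta\ne0$, then $P_i=0$ forces $u_i\to0$. If $B_i^Ta=0$, then $\bar a^TB_i=0$, since $B_i$ is real. Therefore

$$\bar a^T(r+b)=\sum_i(\bar a^TB_i)u_i^2\to0.$$

This contradicts $\bar a^Tr/\|r\|\to1$.

The image of a complex algebraic set under a polynomial function is finite or cofinite in $\mathbb C$. Hence each function $1/u_i=-2B_i^Tr(u)/\rho$ takes finitely many values on $V$, and $V$ is finite.

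Let $u_i^*=|x_i^*|^{1/2}$, and let $\nu_0$ be the multiplicity of $u^*$, that is, the dimension of the local algebra $\mathbb C\{u-u^*\}/(P_i:i\in S)$. Bézout's theorem gives $\nu_0\le3^s$.

Treating $r$ as an additional unknown does not change this algebra. It yields $s$ equations of bidegree at most $(1,1)$ and $m$ equations of bidegree at most $(2,1)$ in $(u,r)$. By the multihomogeneous Bézout theorem [11], the number of isolated solutions, counted with multiplicity, is at most the coefficient of $X^sY^m$ in $(X+Y)^s(2X+Y)^m$. This coefficient is the sum in the statement.

By Nakayama's lemma, the $\nu_0$th power of the maximal ideal of the local algebra is zero. Each $(u_i-u_i^*)^{\nu_0}$ is thus a combination of the $P_j$ with analytic coefficients, so $\|u-u^*\|^{\nu_0}\le C\|P(u)\|$ near $u^*$. Proposition 2.1 completes the proof. $\square$

In particular, the norm $\|x-x^*\|$ in (1.3) is locally the distance from $x$ to the whole stationary set.

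The second order necessary condition removes the dependence on the dimension. From now on, let

$$K(t)\triangleq\sqrt{1+t}-1-\frac t2+\frac{t^2}8=\frac{t^3}{16}-\frac{5t^4}{128}+O(t^5).$$

The next proof relies on the sign of the quartic coefficient, which was used in [6] to exclude degenerate local minimizers.

**Theorem 3.2.** *If $H\succeq0$, then (1.3) holds with $\nu=3$ and (1.4) holds with $\theta=3/4$. Among stationary points with $H\succeq0$, the value $\nu(x^*)=3$ occurs for $n=2$, and the supremum of $\theta(x^*)$ over all dimensions is $3/4$.*

*Proof.* With $\omega_i=\rho|x_i^*|^{1/2}$, we have $g(z)=\frac12z^THz+\sum_{i\in S}\omega_iK(z_i/x_i^*)$ near $0$. Hence, for some $c>0$ and all small $z$,

$$3g(z)-z^T\nabla g(z)=\frac12z^THz+\frac5{128}\sum_{i\in S}\omega_i\Bigl(\frac{z_i}{x_i^*}\Bigr)^4+O(\|z\|^5)\ge c\|z\|^4.$$

By (2.1), the left side is at most $7\|z\|\|\nabla g(z)\|$. The first assertion follows from Proposition 2.1.

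To prove sharpness, take any subspace $E\subset\mathbb R^n$ and consider

$$g(z)=\tfrac12\operatorname{dist}(z,E)^2+\sum_{i=1}^nK(z_i).$$

By Lemma 2.2, this function comes from (1.1) with $x^*=(1,\dots,1)^T$. Its Hessian at $0$ is positive semidefinite with kernel $E$, and

$$\tilde g(v)=\frac1{16}\sum_iv_i^3+O(\|v\|^4),\qquad v\in E.\tag{3.1}$$

The remainder is analytic, so its gradient is $O(\|v\|^3)$. For $E=\operatorname{span}\{(1,-1)^T\}$ the cubic term vanishes, and thus $\nu(x^*)=3$.

For the KL exponent, fix $l\ge2$, put $a=2^l$, and consider

$$p(y,w)=y_{l+1}+\sum_{j=1}^lw_j(y_j^2-y_{j+1}).$$

Take the arc $y_j=\varepsilon^{2^{j-1}}$, $w_l=1$, $w_{j-1}=2y_jw_j$ for $2\le j\le l$. On it, $p=\varepsilon^a$ and $\partial p/\partial y_1=a\varepsilon^{a-1}$, while all other partial derivatives vanish. Homogenize $p$ to a cubic form $\hat p$ and set the new variable equal to $1$. Using Euler's identity for the new partial derivative, we obtain a bounded arc $\chi(\varepsilon)$ with

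$$\hat p(\chi(\varepsilon))=\varepsilon^a,\qquad\nabla\hat p(\chi(\varepsilon))=O(\varepsilon^{a-1}).$$

Every real cubic form is a sum of cubes of real linear forms, so $\hat p(\chi)=\sum_i(\Lambda\chi)_i^3$ for some matrix $\Lambda$. By appending pairs of opposite rows we may assume that $\Lambda$ is injective. Let $E$ be its range. At $v=\varepsilon^{a+1}\Lambda\chi(\varepsilon)$, formula (3.1) gives

$$\tilde g(v)=\tfrac1{16}\varepsilon^{4a+3}+O(\varepsilon^{4a+4}),\qquad\nabla\tilde g(v)=O(\varepsilon^{3a+1}).$$

Therefore $\theta(x^*)\ge(3a+1)/(4a+3)$, which tends to $3/4$ as $l\to\infty$. $\square$

We now turn to the exponential lower bound. Its building block is

$$\Phi(\xi,\eta,\zeta)\triangleq2\sqrt\xi+2\sqrt\eta-4\sqrt\zeta+\tfrac18(\xi-\eta)^2-\zeta(\xi+\eta)+2\zeta^2.$$

By Heron's formula, the quadratic part is $-2$ times the squared area of a triangle with sides $\sqrt\xi$, $\sqrt\eta$ and $2\sqrt\zeta$. It therefore shares a factor with the square root part.

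**Lemma 3.3.** *If $u,v,w>0$ satisfy*

$$u+v=2w,\qquad uvw=1,\tag{3.2}$$

*then $\Phi$ and $\nabla\Phi$ vanish at $(u^2,v^2,w^2)$. For $u$ near $1$, system (3.2) is solved by $w=\sigma(u)$ and $v=2w-u$, where*

$$\sigma(u)\triangleq\tfrac14\bigl(u+\sqrt{u^2+8/u}\bigr)=1+\tfrac13(u-1)^2+O(|u-1|^3).\tag{3.3}$$

*Proof.* Expanding the product shows that

$$\Phi(u^2,v^2,w^2)=(u+v-2w)\Bigl[2+\tfrac18(u+v+2w)\bigl((u-v)^2-4w^2\bigr)\Bigr].$$

When $u+v=2w$, the bracket equals $2(1-uvw)$. Under (3.2) both factors vanish, so the product vanishes together with its gradient. Eliminating $v$ from (3.2) gives $2w^2-uw-1/u=0$, whose positive root is (3.3). $\square$

Thus $\Phi$ has a curve of critical points along which $w-1$ has the order of $(u-1)^2$. However, $\Phi$ is not of the form (1.1), because one square root has a negative coefficient and the quadratic part is indefinite. We remove both defects by chaining copies of $\Phi$ with increasing weights, and by adding squares of affine functions that vanish exactly or to high order along the chained curve.

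Fix $N\ge1$ and $W=256$. The variables are $\xi_1,\dots,\xi_{N+1},\eta_1,\dots,\eta_N>0$. Put

$$z_j=\xi_j-1\ \ (j\le N+1),\qquad\delta_j=\xi_j-\eta_j\ \ (j\le N),\qquad\delta_{N+1}=2z_{N+1},\qquad z_{N+2}=0,$$

$$r_j=\tfrac12\delta_j+\tfrac14\delta_{j+1}-z_j+2z_{j+1}-z_{j+2}\qquad(j\le N),$$

and define

$$F(\xi,\eta)\triangleq\sum_{j=1}^NW^j\bigl[\Phi(\xi_j,\eta_j,\xi_{j+1})+r_j^2\bigr]+4W^{N+1}K(z_{N+1}).\tag{3.4}$$

Let $\mathbf 1$ denote the point at which all variables equal $1$.

**Lemma 3.4.** *(i) Up to an additive constant, $F$ satisfies the hypotheses of Lemma 2.2.*

*(ii) The matrix $\nabla^2F(\mathbf 1)$ has $N$ positive eigenvalues, $N$ negative eigenvalues and one zero eigenvalue.*

*Proof.* On $\mathbb R^{N+1}$ use the inner product $\langle y,y'\rangle_W=\sum_jW^jy_jy_j'$, with norm $|\cdot|$. The shift $Ty=(y_2,\dots,y_{N+1},0)$ satisfies $|Ty|\le|y|/16$. Setting $r_{N+1}=0$, we have

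$$r=(\tfrac12I+\tfrac14T)\delta-(I-T)^2z.\tag{3.5}$$

(i) The coefficients of the square roots in $F$ are of the forms $2W^j$, $2W^j-4W^{j-1}$ and $4W^{N+1}-4W^N$. All are positive. The rest of $F$ is a quadratic polynomial whose leading form, written in deviations from $\mathbf 1$, is

$$q=\tfrac18|\delta|^2+|r|^2+\langle Tz,\delta-2z\rangle_W+2|Tz|^2.$$

By (3.5),

$$|z|\le\Bigl(\frac{16}{15}\Bigr)^2\Bigl(\frac{33}{64}|\delta|+|r|\Bigr)\le\frac35(|\delta|+2|r|),\qquad|\delta-2z|\le\frac15(11|\delta|+12|r|).$$

Consequently,

$$16q\ge2|\delta|^2+16|r|^2-\frac3{25}(|\delta|+2|r|)(11|\delta|+12|r|)=\frac{17}{25}(|\delta|-3|r|)^2+7|r|^2.$$

The right side vanishes only if $\delta=r=0$, and then $z=0$ as well. Hence $q$ is positive definite.

(ii) Put $Z=Tz$ and $\kappa=Tz+\frac14(2z-\delta)$. The last entries of both vectors are zero, and $(Z_1,\dots,Z_N,\kappa_1,\dots,\kappa_N,\delta_1)$ is a system of affine coordinates centered at $\mathbf 1$. Equation (3.5) becomes

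$$r=\tfrac92Z-(2I+T)\kappa.$$

The second order Taylor term of $\Phi(\xi_j,\eta_j,\xi_{j+1})$ at $\mathbf 1$ is

$$-\tfrac18(2z_j-\delta_j)^2-Z_j(2z_j-\delta_j)+\tfrac52Z_j^2=\tfrac92Z_j^2-2\kappa_j^2.$$

Since $K(t)=O(t^3)$, the second order term of $F$ is

$$\tfrac92|Z|^2-2|\kappa|^2+\bigl|\tfrac92Z-(2I+T)\kappa\bigr|^2.$$

It does not involve $\delta_1$. As a form in $(Z,\kappa)$, it is positive definite on the $N$-dimensional subspace $\kappa=0$. On the $N$-dimensional subspace $Z=\frac29(2I+T)\kappa$ it equals $\frac29|(2I+T)\kappa|^2-2|\kappa|^2$. This is negative definite, because $2I+T$ has norm less than $3$. The assertion follows. $\square$

We can now prove the main result.

**Theorem 3.5.** *For every $N\ge1$, there is an instance of (1.1) with an invertible matrix $A$ of order $2N+1$ and a stationary point $x^*>0$ such that*

$$\nu(x^*)=3\cdot2^N-1,\qquad\theta(x^*)=1-\frac1{3\cdot2^N}.$$

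*At this point the hypotheses of Lemma 2.3 hold with $\ell=3\cdot2^N$.*

*Proof.* By Lemmas 2.2 and 3.4(i), a diagonal scaling turns $F$ into an instance of (1.1). The hypotheses of Lemma 2.3 are invariant under this scaling, so we verify them for $F$ at $\mathbf 1$. The kernel of the Hessian is one-dimensional by Lemma 3.4(ii).

For small $t$, define

$$u_1=1+t,\qquad u_{j+1}=\sigma(u_j),\qquad v_j=2u_{j+1}-u_j\qquad(1\le j\le N).$$

Then $\xi_j=u_j^2$, $\eta_j=v_j^2$ is an analytic arc through $\mathbf 1$ with nonzero velocity. Applying (3.3) $N$ times gives

$$z_{N+1}=6(t/3)^{2^N}(1+O(t)).\tag{3.6}$$

By Lemma 3.3, each $\Phi(\xi_j,\eta_j,\xi_{j+1})$ vanishes on the arc together with its gradient.

To evaluate the $r_j$, note that

$$\Phi_\xi=\xi^{-1/2}+\tfrac14(\xi-\eta)-\zeta,\qquad\tfrac12\Phi_\zeta=-\zeta^{-1/2}-\tfrac12(\xi+\eta)+2\zeta,$$

and $2K'(t)=(1+t)^{-1/2}-1+t/2$. The inverse square roots cancel in the following sums, which gives the identities

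$$r_j=\tfrac12\Phi_\zeta(\xi_j,\eta_j,\xi_{j+1})+\Phi_\xi(\xi_{j+1},\eta_{j+1},\xi_{j+2})\qquad(j<N),$$

$$r_N=\tfrac12\Phi_\zeta(\xi_N,\eta_N,\xi_{N+1})+2K'(z_{N+1}).$$

On the arc we therefore have $r_j=0$ for $j<N$ and $r_N=O(z_{N+1}^2)$. By (3.4), on the arc,

$$F=\tfrac14W^{N+1}z_{N+1}^3+O(z_{N+1}^4),\qquad\nabla F=O(z_{N+1}^2).$$

In particular, $\mathbf 1$ is a critical point and $F(\mathbf 1)=0$. By (3.6), $F=ct^{3\cdot2^N}(1+O(t))$ with $c>0$, whereas $\|\nabla F\|^2=O(t^{4\cdot2^N})$. Lemma 2.3 applies with $\ell=3\cdot2^N$. $\square$

**Remark 3.6.** (i) The point $x^*$ is a saddle whose Hessian has $N$ negative eigenvalues. For $N=1$ we get $\nu(x^*)=5$ and $\theta(x^*)=5/6$, so one negative eigenvalue can already invalidate the bounds of Theorem 3.2.

(ii) The entries of $x^*$ range over exponentially different scales. We make no claim about matrices whose condition number is bounded independently of $n$.

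## 4 Applications to Compressive Sensing and the Gradient Based Method

Let $\nu(m,n)$ and $\theta(m,n)$ be the suprema of $\nu(x^*)$ and $\theta(x^*)$ over all stationary points of all instances with $A\in\mathbb R^{m\times n}$.

**Corollary 4.1.** *Let $3\le m\le n$, $N=\lfloor(m-1)/2\rfloor$ and $U=\min\{3^n,(3\mathrm en/m)^m\}$. Then*

$$3\cdot2^N-1\le\nu(m,n)\le U,\qquad1-\frac1{3\cdot2^N}\le\theta(m,n)\le1-\frac1{U+1}.$$

*In particular, $\nu(m,n)=2^{\Theta(n)}$ and $\theta(m,n)=1-2^{-\Theta(n)}$ when $m/n$ is bounded away from zero. If $n\ge2m$, the lower bounds also hold within the class of matrices with orthonormal rows.*

*Proof.* The upper bounds follow from Theorem 3.1, since $\binom sj\le(\mathrm en/m)^m$ for $j\le m$ and $s\le n$, and $\sum_j2^j\binom mj=3^m$.

For the lower bounds, start from Theorem 3.5. Replacing $(A,b,\rho)$ by $(\sqrt\varepsilon A,\sqrt\varepsilon b,\varepsilon\rho)$ multiplies $f$ by $\varepsilon$, so we may assume $\|A\|\le1$. If $m$ is even, add a zero row to $A$ and a zero entry to $b$. Then append arbitrary columns until there are $n$. The point $(x^*,0)$ is stationary and has the same function $g$, hence the same exponents. If $n\ge2m$, we may append the columns of $(I-AA^T)^{1/2}$ followed by zero columns, which makes the rows orthonormal. $\square$

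For $m=n$, the base of the exponential growth thus lies between $\sqrt2$ and $3$. We do not determine its exact value.

We finally show that the degeneracy affects the iterates of [12, Algorithm 3.1]. Among its parameters are $\gamma\in(0,1)$, bounds $0<\lambda_{\min}<\lambda_{\max}$ and an initial step $\lambda_0\in[\lambda_{\min},\lambda_{\max}]$. Given a point $x$ and a trial step $\alpha$, it applies a nonmonotone Armijo test to $x^+=x-\alpha h(x)$. The test is passed whenever

$$f(x^+)\le f(x)-\gamma\alpha\frac{\|h(x)\|^2}{\mu(x)},\qquad\mu(x)=2\max_i|x_i|^{1/2}.\tag{4.1}$$

After an accepted step, put $s=x^+-x$ and $y=h(x^+)-h(x)$. If $s^Ty>0$, the next trial step is the projection of $s^Ty/y^Ty$ onto $[\lambda_{\min},\lambda_{\max}]$. We need no other property of the method.

**Theorem 4.2.** *Fix $N\ge1$ and any admissible parameters of the method, and let $\ell=3\cdot2^N$. Multiply the objective of Theorem 3.5 by a sufficiently small positive constant. Then every neighborhood of $x^*$ contains a starting point from which the method never backtracks and*

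$$\|x^k-x^*\|\sim c_1k^{-1/(\ell-2)},\qquad\|h(x^k)\|\sim c_2k^{-1-1/(\ell-2)}\qquad(k\to\infty)$$

*for some $c_1,c_2>0$.*

*Proof.* Near $x^*$ we have $h(x)=D(x)\nabla f(x)$ with $D(x)=2\operatorname{diag}(x_i^{1/2})$. The Jacobian $J=h'(x^*)=D(x^*)H$ is similar to a symmetric matrix. Its eigenvalues are therefore real, and $0$ is a simple eigenvalue whose eigenvector is the vector $e$ of Lemma 2.3. Scale $f$ so that $\lambda_{\max}\|J\|<1/2$.

The map $G(x)=x-\lambda_{\max}h(x)$ is then a local diffeomorphism, and $1$ is the only eigenvalue of $G'(x^*)$ on the unit circle. The center manifold theorem for maps [10] provides a locally invariant curve of any prescribed finite smoothness tangent to the corresponding eigenspace. We thus have a $C^\ell$ curve

$$\Gamma(\tau)=x^*+\tau e+O(\tau^2),\qquad e^T(\Gamma(\tau)-x^*)=\tau,$$

with $G(\Gamma(\tau))=\Gamma(\tau-\varphi(\tau))$, where $\varphi(\tau)=\lambda_{\max}e^Th(\Gamma(\tau))=O(\tau^2)$. It follows that

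$$\lambda_{\max}h(\Gamma(\tau))=\varphi(\tau)\Gamma'(\tau)+O(\varphi(\tau)^2)=\varphi(\tau)(e+O(\tau)).\tag{4.2}$$

Inserting $\nabla f=D^{-1}h$ into (2.4), we obtain

$$\varphi(\tau)\bigl(e^TD(x^*)^{-1}e+O(\tau)\bigr)=\lambda_{\max}\frac{d}{d\tau}\tilde g(\tau e).$$

By Lemma 2.3 there is then a constant $c>0$ such that

$$\varphi(\tau)=\lambda_{\max}c\,\tau^{\ell-1}(1+O(\tau)),\qquad h(\Gamma(\tau))=c\,\tau^{\ell-1}(e+O(\tau)).\tag{4.3}$$

Since $h\circ\Gamma$ is $C^\ell$, Taylor's theorem gives $(h\circ\Gamma)'(\tau)=c(\ell-1)\tau^{\ell-2}(e+O(\tau))$. Together with (4.2), this yields

$$h'(\Gamma(\tau))\,h(\Gamma(\tau))=c^2(\ell-1)\tau^{2\ell-3}(e+O(\tau)).\tag{4.4}$$

We next examine a step that ends on the curve. Let $\alpha\in\{\lambda_0,\lambda_{\max}\}$, let $x^+=\Gamma(\tau)$ with $\tau>0$ small, and let $x$ be the unique point near $x^*$ with $x^+=x-\alpha h(x)$. Let $\bar J$ be the mean of $h'$ over the segment $[x,x^+]$. Then $y=\bar Js$ and $h(x^+)=(I-\alpha\bar J)h(x)$, so

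$$s=-\alpha(I-\alpha\bar J)^{-1}h(x^+),\qquad y=-\alpha(I-\alpha\bar J)^{-1}\bar Jh(x^+).$$

In particular, $s=O(\tau^{\ell-1})$ and $\bar J=h'(x^+)+O(\tau^{\ell-1})$. Also $(I-\alpha\bar J)^{-1}e=e+O(\tau)$, because $Je=0$. By (4.3) and (4.4),

$$s=-\alpha c\,\tau^{\ell-1}(e+O(\tau)),\qquad y=-\alpha c^2(\ell-1)\tau^{2\ell-3}(e+O(\tau)).$$

Since $He=0$, Taylor's formula gives

$$f(x^+)-f(x)=-\alpha h(x)^TD(x)^{-1}h(x)+o(\|s\|^2)\le-\alpha(1-o(1))\frac{\|h(x)\|^2}{\mu(x)}.$$

Thus (4.1) holds for small $\tau$, and the step is accepted. Moreover, $s^Ty/y^Ty\to+\infty$ as $\tau\downarrow0$, so the next trial step is $\lambda_{\max}$.

Now choose a small $\tau_1>0$, and choose $x^0$ near $x^*$ with $x^0-\lambda_0h(x^0)=\Gamma(\tau_1)$. By induction, the method generates $x^k=\Gamma(\tau_k)$ for all $k\ge1$, where $\tau_{k+1}=\tau_k-\varphi(\tau_k)$. By (4.3), $\tau_k\downarrow0$ and

$$\tau_{k+1}^{2-\ell}-\tau_k^{2-\ell}\to(\ell-2)\lambda_{\max}c.$$

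Hence $\tau_k\sim((\ell-2)\lambda_{\max}ck)^{-1/(\ell-2)}$, and both assertions follow from (4.3). $\square$

**Remark 4.3.** (i) The residual in Theorem 4.2 decays faster than $1/k$, while halving the error asymptotically multiplies the iteration count by $2^{3\cdot2^N-2}$.

(ii) The method keeps zero entries equal to zero. The same sequences therefore occur for the underdetermined matrices in Corollary 4.1, including those with orthonormal rows, the normalization used in the experiments of [12].

(iii) The starting points constructed above lie on a curve. The theorem is a worst-case statement and does not describe random initialization.
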